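\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\def\real{\mathbb{R}}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}

\title{Sharp Local Rates and Optimal Damping of a Levenberg-Marquardt Algorithm for Problems with a Rotating Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Along a manifold of solutions of a least squares problem, the residual vector has constant norm but may rotate. We determine how much this can slow down the Levenberg-Marquardt method. Under the error bound of Bergou, Diouane and Kungurtsev, we compute the exact worst-case local factor for every value of the damping. If $r$ is the normalized residual, the best damping gives $\frac32r+O(r^2)$, compared with the classical value $r$. Damping proportional to the squared residual norm can remain slow however small the residual is. We then propose an algorithm that asymptotically matches, on each problem, the best fixed damping its safeguards allow, and therefore attains the minimax factor. It uses only quantities already computed for the ratio test. It also has $O(\epsilon^{-2})$ complexity and converges quadratically on zero residual problems.
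\end{abstract}

\section{Introduction}

We consider the minimization of $f(x)=\frac12\|F(x)\|^2$ when the solutions form a set $X^*$ of possibly nonisolated points and the optimal residual norm $\bar f$ is small but nonzero. This happens when a model with redundant parameters, or with a symmetry, is fitted to inexact data.

The Levenberg-Marquardt (LM) method \cite{Lev,Mar} adds a damping term $\gamma I$ to the Gauss-Newton matrix. For zero residual problems with an error bound, $\gamma=\|F\|^2$ gives quadratic convergence \cite{YF}, and so does $\gamma=\|F\|^\alpha$ for any $\alpha\in[1,2]$ \cite{FY}. For a nonzero residual and a full rank Jacobian $J$, the local factor is classically bounded by $(r+t)/(1+t)$ \cite[Section 10.2]{DS}. Here
\[
r=M^2\Big\|\sum_iF_i(x^*)\nabla^2F_i(x^*)\Big\|=O(\bar f),\qquad t=M^2\gamma,
\]
and $1/M$ is the smallest singular value of $J$ at the solution $x^*$. In that setting, a small residual and a small damping together guarantee fast convergence.

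Linear convergence is also known without full rank \cite{IKP}. Behling, Gon\c{c}alves and Santos \cite{BGS} and Filippozzi et al.\ \cite{FBGB} prove it under an error bound on the gradient. They find that the damping should depend on whether the rank drops on $X^*$. If it does and $r>0$, the rule in \cite[Lemma 6]{FBGB} uses problem constants to enforce $t\ge r$. Bergou, Diouane and Kungurtsev \cite{BDK} use $\gamma=\mu\|F\|^2$, with $\mu$ driven by a ratio test. They introduce the error bound
\begin{equation}\label{eq:eb}
\|x-\bar x\|\le M\|F(x)-F(\bar x)\|,
\end{equation}
where $\bar x$ is a point of $X^*$ nearest to $x$, and remark that the vector $F(\bar x)$ may vary over $X^*$ although its norm does not. We ask what this rotation of the residual costs. To our knowledge, the question has not been studied.

We show that under \eqref{eq:eb}, for $r<1$, the exact worst-case local factor is
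\begin{equation}\label{eq:Q}
Q(r,t):=\max\left\{\frac{r+t}{1+t},\ \frac{r^2-t^2}{t(\phi+t)}\right\},\qquad
\phi:=\frac{1+\sqrt{1+4r^2}}2 .
\end{equation}
The second term is caused by the rotation. It places the limit of stability at $t\approx r^2$, which is the scale of $\mu\|F\|^2$. With the parameters used in \cite{BDK}, the algorithm of that paper can have a factor tending to $0.99$ as $\bar f\to0$, on problems with $M=1$ and uniformly bounded derivatives. The minimum of $Q$ is about $3r/2$ and is reached at $t\approx r/2$, whereas $t\ge r$ gives about $2r$ at best. No choice of damping guarantees a better single step, even with full knowledge of the problem and of the current point.

We also give an algorithm that attains this minimum without knowing $M$, $r$ or $\bar f$. It asymptotically matches the best admissible fixed damping on each individual problem, even for large residuals. Its global analysis relies on the majorization lemma of Marumo, Okuno and Takeda \cite{MOT}. Table~\ref{tab} compares the results.

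\begin{table}[h]
\centering\small
\caption{Results on LM Algorithms with Nonisolated Solutions.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \cite{BGS,FBGB} & \cite{BDK} & \cite{MOT} & \textbf{This work}\\\hline
Complexity bound & No & Yes & Yes & Yes\\\hline
Linear rate for nonzero residual & Yes & Yes & No & Yes\\\hline
Exact worst-case factor & No & No & No & Yes\\\hline
Matches the best fixed damping & No & No & No & Yes\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:alg} states the algorithm and Section~\ref{sec:wcc} gives its global properties. Section~\ref{sec:step} proves \eqref{eq:Q} and the minimax result. Section~\ref{sec:local} treats the local convergence of the algorithm. Section~\ref{sec:test} follows earlier damping rules on a problem that can be solved in closed form, and Section~\ref{sec:end} concludes.

\section{A Self-Tuning Levenberg-Marquardt Algorithm}\label{sec:alg}

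Let $F:\real^n\to\real^m$ be twice continuously differentiable, with Jacobian $J$. Norms are Euclidean or spectral. For $\gamma>0$, the LM step at $x$ minimizes the model $\frac12\|F+Js\|^2+\frac\gamma2\|s\|^2$. The step and the predicted reduction are
\[
s(x,\gamma):=-(J^\top J+\gamma I)^{-1}\nabla f,\qquad
P(x,\gamma):=\tfrac12\nabla f^\top(J^\top J+\gamma I)^{-1}\nabla f,
\]
with all quantities evaluated at $x$. If $\nabla f(x)\ne0$, we set
\[
\rho(x,\gamma):=\frac{f(x)-f(x+s(x,\gamma))}{P(x,\gamma)} .
\]
An index $j$ on $F$, $J$, $s$, $P$ or $\rho$ denotes evaluation at $(x_j,\gamma_j)$. Let $\xi_j:=(j+1)^{-1/3}$.

\begin{algo}\label{alg}
\textbf{Initialization.} Take $x_0\in\real^n$, $\eta\in\,]0,1[$, $\lambda>1$, $\mu_0\ge\mu_{\min}>0$ and $\theta_0\in\,]0,1]$.

\noindent\textbf{For $j=0,1,2,\dots$, while $\nabla f(x_j)\ne0$:}
\begin{enumerate}
\item Set $\gamma_j=\mu_j\|F_j\|$. Compute $s_j$, $P_j$, $\rho_j$ and $V_j:=(\theta_j+|\rho_j-1|)P_j$.
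\item If $\rho_j\ge\eta$, the iteration is \emph{successful} and $x_{j+1}=x_j+s_j$. Otherwise $x_{j+1}=x_j$. The iteration is \emph{slow} if $j\ge1$, iterations $j-1$ and $j$ are both successful, and $V_j>\theta_j^2V_{j-1}$.
\item Set
\[
\mu_{j+1}=\begin{cases}
\lambda\mu_j&\text{if $j$ is unsuccessful},\\
\lambda^{\xi_j}\mu_j&\text{if $j$ is slow and $\rho_j<1$},\\
\max\{\mu_{\min},\lambda^{-\xi_j}\mu_j\}&\text{if $j$ is slow and $\rho_j\ge1$},\\
\mu_j&\text{otherwise}.
\end{cases}
\]
\item Set $\theta_{j+1}=\min\{1,\theta_j+\xi_j^2\}$ if $j$ is slow, and $\theta_{j+1}=\frac{j+1}{j+2}\theta_j$ otherwise.
\end{enumerate}
\end{algo}

The number $\theta_j$ is a target rate. After a success, the damping changes only if the target was missed. Adjusting a parameter when convergence is slower than expected is an old idea for linear systems \cite{HY}. For quadratics, there is also a gradient method whose stepsize tends to the best fixed one \cite{DY}. The new ingredient here is $V_j$. Lemma~\ref{lem:sign} shows that, when $V_j$ misses an achievable target, the sign of $\rho_j-1$ tells in which direction the damping should move.

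We write $\mathcal S$ for the set of successful iterations. Asymptotic statements refer to runs that do not terminate.

\section{Iteration Complexity and Global Convergence}\label{sec:wcc}

The arguments of this section are standard.

\begin{assumption}\label{as:glob}
On a convex set containing all the points $x_j$ and $x_j+s_j$, the Jacobian is $L$-Lipschitz and $\|J\|\le\kappa_J$.
\end{assumption}

Since $\|s_j\|^2\le\|F_0\|/\mu_{\min}$, this holds whenever the iterates are bounded. The first claim of the next lemma is \cite[Lemma 1]{MOT}.

\begin{lemma}\label{lem:mu}
Under Assumption~\ref{as:glob}, $\mu_j\ge L$ implies $\rho_j\ge1$. Hence $\mu_j\le\mu_{\max}:=\max\{\mu_0,\lambda L\}$ for all $j$. The number of unsuccessful iterations of index less than $k$ is at most
\begin{equation}\label{eq:U}
\log_\lambda(\mu_{\max}/\mu_0)+\sum_{j\in\mathcal S,\ j<k}\xi_j .
\end{equation}
\end{lemma}

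\begin{proof}
Let $A=\|F_j+J_js_j\|$, $B=L\|s_j\|^2/2$ and $R=\|F_j\|$. If $\mu_j\ge L$, then
\[
A^2+2BR\le A^2+\gamma_j\|s_j\|^2\le R^2 .
\]
Thus $B\le R/2$ and $A\le R-B$. It follows that
\[
\|F(x_j+s_j)\|^2\le(A+B)^2\le A^2+2BR\le A^2+\gamma_j\|s_j\|^2,
\]
which means $\rho_j\ge1$. The parameter grows only when $\rho_j<1$, and by a factor at most $\lambda$, so $\mu_j\le\mu_{\max}$. Summing the increments of $\log_\lambda\mu_j$ gives \eqref{eq:U}.
\end{proof}

\begin{theorem}
Under Assumption~\ref{as:glob}, $\nabla f(x_j)\to0$. The first index with $\|\nabla f(x_j)\|<\epsilon$ is at most
\[
2\mathcal C\epsilon^{-2}+\log_\lambda(\mu_{\max}/\mu_0),\qquad
\mathcal C:=2(\kappa_J^2+\mu_{\max}\|F_0\|)f(x_0)/\eta .
\]
\end{theorem}

\begin{proof}
For $j\in\mathcal S$,
\begin{equation}\label{eq:dec}
f(x_j)-f(x_{j+1})\ge\eta P_j\ge\frac{\eta\|\nabla f(x_j)\|^2}{2(\kappa_J^2+\mu_{\max}\|F_0\|)} .
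\end{equation}
So at most $\mathcal C\epsilon^{-2}$ successful iterations have gradient norm at least $\epsilon$. The bound follows from \eqref{eq:U} and $\xi_j\le1$. By \eqref{eq:U}, $\mathcal S$ is infinite, and by \eqref{eq:dec} the gradient tends to zero along $\mathcal S$. Every other iterate equals the iterate at the next successful index.
\end{proof}

\section{Worst-Case Local Factor}\label{sec:step}

This section concerns a single LM step. Let $X^*$ be a closed set of stationary points on which $f=f^*=\frac12\bar f^2$, and let $x^*\in X^*$ not be interior to $X^*$. We write $d(x)$ for the distance from $x$ to $X^*$, $\bar x$ for a nearest point, and
\[
J_*:=J(x^*),\quad G:=J_*^\top J_*,\quad S:=\sum_iF_i(x^*)\nabla^2F_i(x^*),\quad H:=\nabla^2f(x^*)=G+S .
\]
Let $\cT:=\ker H$ and $\cN:=\cT^\perp$.

\begin{assumption}\label{as:eb}
The error bound \eqref{eq:eb} holds on a ball $B(x^*,\delta)$, and $M^2\|S\|\le r$ for some $r\in\,]0,1[$.
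\end{assumption}

If $J$ is $L$-Lipschitz near $x^*$, then $\|S\|\le L\bar f$, so the second condition holds for small residuals. Some results need only quadratic growth:
\begin{equation}\label{eq:qg}
f(x)-f^*\ge c_0\,d(x)^2\quad\text{near $x^*$, for some $c_0>0$}.
\end{equation}
We use the following result of Rebjock and Boumal \cite[Propositions 2.4 and 2.8, Theorem 2.16, Corollary 2.17]{RB}. If $f$ is $C^2$ and \eqref{eq:qg} holds, then near $x^*$ the set $X^*$ is a $C^1$ manifold whose tangent space at $x^*$ is $\cT$, and $\|\nabla f\|$ is at least a positive multiple of $d$. Consequently, near $x^*$,
\begin{equation}\label{eq:equiv}
\|\nabla f(x)\|\asymp d(x)\asymp\sqrt{f(x)-f^*},
\end{equation}
where $\asymp$ denotes two-sided bounds up to positive constants. Since $x-\bar x$ is normal to $X^*$ at $\bar x$, every limit of $(x-\bar x)/d(x)$ as $x\to x^*$ lies in $\cN$.

\begin{lemma}\label{lem:geom}
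Assumption~\ref{as:eb} implies \eqref{eq:qg}, and $\|J_*u\|\ge\|u\|/M$ for all $u\in\cN$.
\end{lemma}

\begin{proof}
Let $e=x-\bar x$. Since $J(\bar x)^\top F(\bar x)=0$,
\begin{align*}
f(x)-f^*&=\tfrac12\|F(x)-F(\bar x)\|^2+F(\bar x)^\top(F(x)-F(\bar x))\\
&\ge\frac{\|e\|^2}{2M^2}+\tfrac12e^\top Se+o(\|e\|^2),
\end{align*}
which gives \eqref{eq:qg}. Now take $x=x^*+hu$ with $u\in\cN$ and $h\downarrow0$. The vector $\bar x-x^*$ is $O(h)$, and its $\cN$-component is $o(h)$ because $\bar x\in X^*$. Its $\cT$-component equals that of $\bar x-x$, so it is $o(h)$ as well. Dividing \eqref{eq:eb} by $h$ gives $\|u\|\le M\|J_*u\|$ in the limit.
\end{proof}

We measure progress by the one-step factor and its local worst case,
\[
q(x,\gamma):=\sqrt{\frac{f(x+s(x,\gamma))-f^*}{f(x)-f^*}},\qquad
q(\gamma):=\limsup_{x\to x^*,\ x\notin X^*}q(x,\gamma).
\]
On $\cN$, define the symmetric operators
\[
K:=H^{1/2}(G+\gamma I)^{-1}H^{1/2},\qquad E:=I-K .
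\]
The extreme eigenvalues $0<\kappa_-(\gamma)\le\kappa_+(\gamma)$ of $K$ are continuous and decreasing in $\gamma$. The $\cN$-block of $(G+\gamma I)^{-1}$ is the inverse of a Schur complement $\Sigma$. Therefore $\kappa_\pm$ are the extreme values, over unit vectors $u\in\cN$, of
\begin{equation}\label{eq:schur}
\frac{u^\top Hu}{u^\top\Sigma u},\qquad
u^\top\Sigma u=\gamma+\min_{v\in\cT}\big(\|J_*(u+v)\|^2+\gamma\|v\|^2\big).
\end{equation}

\begin{lemma}\label{lem:lin}
Assume \eqref{eq:qg}. Let $x_k=p_k+h_ke_k$, where $p_k\in X^*$, $p_k\to x^*$, $h_k\to0^+$ and $e_k\to e$. Suppose that the $x_k$ are not stationary and that $\gamma_k\to\gamma\in\,]0,\infty[$. Put $\zeta=H^{1/2}e$. Then $s_k/h_k$ tends to a vector $s$ with $H^{1/2}(e+s)=E\zeta$, and
\begin{align*}
2h_k^{-2}(f(x_k)-f^*)&\to\|\zeta\|^2, &
2h_k^{-2}(f(x_k+s_k)-f^*)&\to\|E\zeta\|^2,\\
2h_k^{-2}P_k&\to\zeta^\top K\zeta, &
2h_k^{-2}(\rho_k-1)P_k&\to\zeta^\top KE\zeta .
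\end{align*}
If $\zeta\ne0$, then $\lim\rho_k\ge2-\kappa_+(\gamma)$. Moreover,
\[
q(\gamma)=\max\{1-\kappa_-(\gamma),\ \kappa_+(\gamma)-1\}.
\]
\end{lemma}

\begin{proof}
Uniformly for bounded $v$, Taylor's formula at $p_k$ gives
\[
\nabla f(p_k+h_kv)=h_kHv+o(h_k),\qquad f(p_k+h_kv)=f^*+\tfrac12h_k^2v^\top Hv+o(h_k^2).
\]
This yields $s=-(G+\gamma I)^{-1}He$ and the first three limits. The fourth follows from $I-E^2-K=KE$, and the bound on $\rho_k$ from $KE\succeq(1-\kappa_+)K$. Taking $p_k=\bar x_k$, $h_k=d(x_k)$ and passing to subsequences gives $q(\gamma)\le\|E\|$. Taking $p_k=x^*$ and an arbitrary nonzero $e\in\cN$ gives equality.
\end{proof}

From now on $t:=M^2\gamma$. We denote the two terms of \eqref{eq:Q} by $q_1(t)$ and $q_2(t)$. For a unit $u\in\cN$ we have $g:=M^2\|J_*u\|^2\ge1$, and the quotient in \eqref{eq:schur} is at least $(g-r)/(g+t)$. Hence, under Assumption~\ref{as:eb},
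\begin{equation}\label{eq:km}
1-\kappa_-(\gamma)\le q_1(t).
\end{equation}
If $F$ is constant on $X^*$, then $J_*$ vanishes on $\cT$, and \eqref{eq:schur} gives the classical bound $q(\gamma)\le q_1(t)$. Otherwise the model can cancel the effect of a normal displacement by a tangential one, and the step may overshoot. To quantify this, let $\Pi$ be the orthogonal projector onto $J_*\cN$ and set
\[
\tau(\gamma):=\max_{v\in\cT,\ \|v\|=1}\frac{\|\Pi J_*v\|^2}{\|(I-\Pi)J_*v\|^2+\gamma},
\]
with $\tau=0$ if $\cT=\{0\}$.

\begin{proposition}\label{prop:tau}
Under Assumption~\ref{as:eb}, $|q(\gamma)-\tau(\gamma)|\le(r+t)(1+\tau(\gamma))^2$.
\end{proposition}

\begin{proof}
Minimizing first along each line of $\cT$ in \eqref{eq:schur} gives
\[
u^\top\Sigma u=\gamma+\|J_*u\|^2(1-\chi(u)),\qquad
\chi(u):=\max_{v\in\cT,\ \|v\|=1}\frac{(u^\top Gv)^2}{\|J_*u\|^2(\|J_*v\|^2+\gamma)},
\]
with $\chi=0$ if $\cT=\{0\}$. The maximum of $\chi$ is $\tau/(1+\tau)$. Also $u^\top Hu/\|J_*u\|^2\in[1-r,1+r]$ and $\gamma/\|J_*u\|^2\le t$. Therefore
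\[
\frac{(1-r)(1+\tau)}{1+t(1+\tau)}\le\kappa_+\le(1+r)(1+\tau).
\]
The left side is at least $(1+\tau)(1-r-t(1+\tau))$. Lemma~\ref{lem:lin} and \eqref{eq:km} complete the proof.
\end{proof}

For $v\in\cT$ and $\bar f>0$, the vector $J_*v$ is $\bar f$ times the derivative of $F/\|F\|$ in the direction $v$. Thus $\bar f$ cancels from $\tau(\mu\bar f^2)$. With this damping, the leading term of the rate depends on how fast the residual turns, and not on its size.

\begin{example}
Identify $\real^2$ with $\mathbb C$ and consider the Hopf normal form $F(x)=(1-|x|^2+i\sigma)x$ with $\sigma>0$ small. The circle $|x|^2=p:=(2+\sqrt{1-3\sigma^2})/3$ consists of local minimizers. At $x^*=\sqrt p$, the radial derivative of $F$ tends to $-2$ as $\sigma\to0$, so Assumption~\ref{as:eb} holds with $M=1$ and $r=O(\sigma)$. The tangential derivative has norm $\bar f/\sqrt p$. The two derivatives are parallel, since both are orthogonal to $F(x^*)$. Hence $\tau(\mu\bar f^2)=1/(p\mu)$, and $q(\mu\bar f^2)\to1/\mu$ as $\sigma\to0$.
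\end{example}

We now bound the overshoot sharply.

\begin{lemma}\label{lem:kp}
Under Assumption~\ref{as:eb}, $\kappa_+(\gamma)-1\le\max\{0,q_2(t)\}$.
\end{lemma}

\begin{proof}
Replacing $(F,\gamma)$ by $(MF,t)$, we may take $M=1$. If $t\ge r$, then $H\preceq G+tI$ and $\kappa_+\le1$. Let $t<r$.

Let $u$ be a unit maximizer of the quotient in \eqref{eq:schur}. Let $v\in\cT$ be a unit vector on whose span the inner minimum is attained. Put
\[
g=u^\top Gu\ge1,\quad a=u^\top Su,\quad b=u^\top Gv,\quad c=v^\top Gv,\quad \nu=\frac{b^2}{c+t},
\]
with $b=c=0$ if $\cT=\{0\}$. Then $\kappa_+=(g+a)/(g+t-\nu)$.

Since $Hv=0$, the compression of $S$ to the span of $u$ and $v$ is $\left(\begin{smallmatrix}a&-b\\-b&-c\end{smallmatrix}\right)$. Its norm is at most $r$. Together with $G\succeq0$, this gives $a\le r$, $b^2+c^2\le r^2$ and
\begin{equation}\label{eq:con}
b^2\le gc,\qquad b^2\le(r-a)(r+c).
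\end{equation}
If $a<c$, replacing $a$ by $c$ increases the quotient and preserves \eqref{eq:con}. So it suffices to bound $\kappa:=(g+a)/(g+t-\nu)$ under \eqref{eq:con} and $0\le c\le a\le r$.

Let $a_g\in\,]0,r[$ solve $a_g(g+a_g)=r^2$, and put
\[
\nu_g:=\frac{ga_g}{a_g+t},\qquad
\kappa_g:=\frac{g+a_g}{g+t-\nu_g}=1+\frac{r^2-t^2}{t(g+a_g+t)} .
\]
Since $g+a_g=(g+\sqrt{g^2+4r^2})/2\ge\phi$, we have $\kappa_g\le1+q_2(t)$. It remains to show that $\kappa\le\kappa_g$.

If $a\le a_g$, then $c\le a_g$ and $\nu\le gc/(c+t)\le\nu_g$, so $\kappa\le\kappa_g$.

If $a>a_g$, put $p=r-a\in[0,r-a_g]$. Both inequalities in \eqref{eq:con} together give
\[
t\nu\le p\Big(r-(r-t)\frac c{c+t}\Big)\le p\Big(r-(r-t)\frac\nu g\Big).
\]
Thus $\nu\le pr/\ell(p)$, where $\ell(p):=t+p(r-t)/g\in[t,r]$. Consequently,
\[
\frac1\kappa\ge\psi(p):=\frac{g+t-pr/\ell(p)}{g+r-p}
=\frac tr+t\,\frac{g-p}{g-p+r}\Big(\frac1{\ell(p)}-\frac1r\Big).
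\]
The last two factors are nonnegative and nonincreasing on $[0,r]$, so $\psi(p)\ge\psi(r-a_g)$. At $p=r-a_g$, the identity $ga_g=p(r+a_g)$ gives $pr/\ell(p)=\nu_g$. Hence $\psi(r-a_g)=1/\kappa_g$.
\end{proof}

One problem attains both bounds for all dampings at once.

\begin{example}\label{ex:worst}
Given $r\in\,]0,1[$, let $c=\phi-1$, so that $c(1+c)=r^2$. Define $F:\real^3\to\real^2\times\mathbb C$ by
\[
F(w,y,z)=\Big(w,\ \ r-\frac{w^2}2,\ \ e^{i\sqrt c\,z/r}\Big(r+\frac{cy^2}{2r}+iy\Big)\Big).
\]
Then
\[
2f=2r^2+(1-r)w^2+\frac{w^4}4+\phi y^2+\frac{c^2y^4}{4r^2}.
\]
The stationary set $X^*$ is the $z$-axis, $\bar f=\sqrt2\,r$, and \eqref{eq:eb} holds everywhere with $M=1$. Since $c\le r^2$, the derivatives of $F$ stay bounded on bounded sets as $r\to0$. At $x^*=0$,
\[
G=\begin{pmatrix}1&0&0\\0&1&\sqrt c\\0&\sqrt c&c\end{pmatrix},\qquad
S=\begin{pmatrix}-r&0&0\\0&c&-\sqrt c\\0&-\sqrt c&-c\end{pmatrix},\qquad \|S\|=r .
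\]
Formula \eqref{eq:schur} gives $\Sigma=\operatorname{diag}\big(1+t,\ t(\phi+t)/(c+t)\big)$. Hence $E=\operatorname{diag}(q_1(t),-q_2(t))$.
\end{example}

Lemmas~\ref{lem:lin} and~\ref{lem:kp}, inequality \eqref{eq:km} and this example prove our first main result.

\begin{theorem}\label{th:Q}
Under Assumption~\ref{as:eb}, $q(\gamma)\le Q(r,M^2\gamma)$ for every $\gamma>0$. In Example~\ref{ex:worst}, equality holds for every $\gamma>0$.
\end{theorem}

In particular, $Q(r,t)<1$ if and only if $2t^2+\phi t>r^2$. Also $Q(r,t)\asymp t+r^2/t$ for $t\le1$. In Example~\ref{ex:worst}, the damping $\mu\bar f^\alpha$ with fixed $\mu,\alpha>0$ therefore has a factor of order $\bar f^{\min\{\alpha,2-\alpha\}}$ as $\bar f\to0$. Only $\alpha=1$ gives the order $\bar f$.

\begin{theorem}\label{th:minimax}
The function $Q(r,\cdot)$ is minimal at the positive root $t^*$ of $2t^2+(1+\phi-r)t=r$. One has $r/3\le t^*\le r/2$ and
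\[
q^*(r):=Q(r,t^*)=\frac{r+t^*}{1+t^*}=\frac{3r}{2+r}+O(r^3).
\]
In Example~\ref{ex:worst}, there is a nonzero $e\in\cN$ such that
\[
\liminf_{h\downarrow0}\ \inf_{\gamma>0}\ q(he,\gamma)\ge q^*(r).
\]
\end{theorem}

\begin{proof}
Let $c=\phi-1$. The function $q_1$ is increasing, while $q_2(t)=c/t+1/(\phi+t)-1$ decreases from $+\infty$ to $-1$. So $Q$ is minimal where $q_1=q_2$, which is the stated equation. The polynomial $2t^2+(1+\phi-r)t-r$ is negative at $r/3$, equals $cr/2=O(r^3)$ at $r/2$, and has derivative at least $1$ for $t\ge0$. This gives the estimates.

Next,
\[
\frac{dq_2}{dq_1}=-\frac1{1-r}\Big[c\Big(1+\frac1t\Big)^2+\Big(\frac{1+t}{\phi+t}\Big)^2\Big].
\]
The derivative of the bracket is $2c(1+t)\big((\phi+t)^{-3}-t^{-3}\big)<0$. Hence $q_2$ is a convex decreasing function of $q_1$. Its tangent at $t^*$ provides $p\in\,]0,1[$ such that $pq_1+(1-p)q_2\ge q^*$ for all $t>0$. By Jensen's inequality,
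\begin{equation}\label{eq:mix}
pq_1(t)^2+(1-p)q_2(t)^2\ge q^*(r)^2\qquad\text{for all }t>0 .
\end{equation}
Choose $e\in\cN$ with $H^{1/2}e=(\sqrt p,\sqrt{1-p},0)$. It suffices to consider sequences $h_k\downarrow0$ and $\gamma_k\to t\in[0,\infty]$.

If $0<t<\infty$, the claim follows from Lemma~\ref{lem:lin} and \eqref{eq:mix}. If $t=\infty$, the step is $o(h_k)$ and the factor tends to $1>q^*$. If $t=0$, let $A$ be the $(y,z)$-block of the block diagonal matrix $J^\top J$. The $y$-component of the step is
\[
-\partial_yf\cdot\frac{A_{22}+\gamma_k}{\det(A+\gamma_kI)} .
\]
Here $\partial_yf\asymp h_k$, $A_{22}\to c>0$, and the determinant tends to zero. Since $f-f^*\ge y^2/2$ everywhere, the factor tends to infinity.
\end{proof}

The same example bounds the rate of whole runs. Because its blocks decouple, a step multiplies $w$ by $q_1(t)+o(1)$ and $y$ by $-q_2(t)+o(1)$ as $(w,y,\gamma)\to(0,0,t)$ with $t>0$. Consider a sequence of LM steps whose damping has a finite positive limit $t$, and along which $w$ and $y$ tend to zero without vanishing. It satisfies $\lim d(x_k)^{1/k}=Q(r,t)\ge q^*(r)$.

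\section{Local Convergence}\label{sec:local}

We begin with an estimate whose constants are uniform in the residual. Its proof follows the usual pattern of \cite{YF,FY,BGS}.

\begin{proposition}\label{prop:unif}
Suppose that, on $B(x^*,\delta)$, \eqref{eq:eb} holds and $J$ is $L$-Lipschitz with $\|J\|\le\kappa_J$. There are $C,\delta_0>0$, depending only on $M,L,\kappa_J,\delta,\eta,\mu_{\min},\mu_{\max}$, with the following property. If $\bar f\le\delta_0$, $x\in B(x^*,\delta_0)\setminus X^*$ and $\gamma=\mu\|F(x)\|$ with $\mu\in[\mu_{\min},\mu_{\max}]$, then $s=s(x,\gamma)$ satisfies
\[
\rho(x,\gamma)\ge\eta,\qquad \|s\|\le Cd(x),\qquad d(x+s)\le C(\bar f+d(x))\,d(x).
\]
\end{proposition}

\begin{proof}
All implicit constants depend only on the listed quantities. Write $e=x-\bar x$, $d=\|e\|$, $W=F(x)-F(\bar x)$, $F=F(x)$ and $J=J(x)$. Then
\[
d/M\le\|W\|\le\kappa_Jd,\qquad \|W-Je\|\le Ld^2/2,\qquad \|J^\top F(\bar x)\|\le L\bar fd .
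\]
For $\bar f$ and $\|x-x^*\|$ small, it follows that
\begin{align*}
\nabla f(x)^\top e&\ge\|W\|^2-\tfrac12L\kappa_Jd^3-L\bar fd^2\ge d^2/(2M^2),\\
\|F\|^2-\bar f^2&\ge\|W\|^2-L\bar fd^2\ge d^2/(2M^2).
\end{align*}
Thus $d\le2M^2\|\nabla f(x)\|$ and $\gamma\asymp\|F\|\asymp\bar f+d$. From
\[
s=-(J^\top J+\gamma I)^{-1}\big(J^\top Je+J^\top(W-Je)+J^\top F(\bar x)\big)
\]
we get $\|s\|\le d+O((d+\bar f)d/\gamma)=O(d)$. With $F_+$ and $J_+$ evaluated at $x+s$,
\[
\nabla f(x+s)=(J_+-J)^\top F_++J^\top(F_+-F-Js)-\gamma s=O((\bar f+d)d).
\]
After reducing $\delta_0$, the bound $d\le2M^2\|\nabla f\|$ also applies at $x+s$. This proves the estimate on $d(x+s)$. Finally, $P(x,\gamma)$ is at least a positive multiple of $d^2$, and
\[
2(1-\rho)P\le\|F_+\|^2-\|F+Js\|^2=O((\bar f+d)d^2).
\]
So $\rho\ge\eta$ if $\delta_0$ is small enough.
\end{proof}

\begin{theorem}
Let Assumptions~\ref{as:glob} and~\ref{as:eb} hold with $\bar f=0$, and let $x^*$ be an accumulation point of Algorithm~\ref{alg}. Then all iterations are eventually successful, and $x_j\to x^*$ quadratically.
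\end{theorem}

\begin{proof}
By Proposition~\ref{prop:unif}, in a small ball around $x^*$ every iteration succeeds, $\|s_j\|\le Cd(x_j)$, and $d(x_{j+1})\le Cd(x_j)^2\le d(x_j)/2$. The path from $x_k$ thus has length at most $2Cd(x_k)$ for as long as it stays in the ball. If $x_k$ is close enough to $x^*$, the path never leaves. The sequence therefore converges, necessarily to $x^*$, and $d(x_k)\le\|x_k-x^*\|\le2Cd(x_k)$ for large $k$.
\end{proof}

For a nonzero residual we need no smallness condition.

\begin{assumption}\label{as:run}
Assumption~\ref{as:glob} and \eqref{eq:qg} hold, $\bar f>0$, and $x^*$ is an accumulation point of Algorithm~\ref{alg}.
\end{assumption}

\begin{lemma}\label{lem:cap}
Let Assumption~\ref{as:run} hold, and put $\Delta_j:=f(x_j)-f^*$. Then $x_j\to x^*$, and there is $C>0$ such that, for large $j$,
\begin{equation}\label{eq:V}
\|x_j-x^*\|\le C\sqrt{\Delta_j},\qquad \frac{\Delta_j}{C(j+1)}\le V_j\le C\Delta_j .
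\end{equation}
\end{lemma}

\begin{proof}
The sequence $\Delta_j$ decreases to zero, so $\gamma_j\in[\mu_{\min}\bar f,\mu_{\max}\|F_0\|]$. By \eqref{eq:equiv}, in a small ball around $x^*$ we have $\|s_j\|=O(\sqrt{\Delta_j})$, $P_j\asymp\Delta_j$ and $|\rho_j-1|P_j=O(\Delta_j)$. Each successful iteration in the ball thus reduces $\Delta_j$ by a fixed factor. The path from $x_k$ has length $O(\sqrt{\Delta_k})$ while it stays in the ball. Convergence and the first bound follow as in the previous proof. The bounds on $V_j$ follow from $\theta_0/(j+1)\le\theta_j\le1$.
\end{proof}

Call a damping $\gamma^\circ$ \emph{admissible} if
\[
\gamma^\circ\ge\mu_{\min}\bar f\qquad\text{and}\qquad\kappa_+(\gamma^\circ)<2-\eta .
\]
Such a damping respects the lower safeguard, and its steps pass the ratio test near $x^*$. It satisfies $q(\gamma^\circ)<1$. The second condition holds for all large $\gamma^\circ$, and whenever $q(\gamma^\circ)<1-\eta$.

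\begin{lemma}\label{lem:sign}
Let Assumption~\ref{as:run} hold, let $\gamma^\circ=\mu^\circ\bar f$ be admissible, and let $q(\gamma^\circ)<\vartheta<1$. There is $\beta>1$ such that, for all large $j$:
\begin{enumerate}
\item[(i)] if $j$ is unsuccessful, then $\mu_j<\mu^\circ$;
\item[(ii)] if $j$ is slow, $\theta_j\ge\vartheta$ and $\rho_j<1$, then $\mu_j<\mu^\circ$;
\item[(iii)] if $j$ is slow, $\theta_j\ge\vartheta$ and $\rho_j\ge1$, then $\mu_j>\beta\mu^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\beta>1$ with $1-\kappa_-(\beta\gamma^\circ)<\vartheta$.

Suppose that (i) fails infinitely often. Along a subsequence of these indices, $\gamma_j\to\gamma\ge\gamma^\circ$ and $(x_j-\bar x_j)/d(x_j)$ converges to a unit vector of $\cN$. Lemma~\ref{lem:lin} gives $\lim\rho_j\ge2-\kappa_+(\gamma^\circ)>\eta$, a contradiction.

Suppose that (ii) or (iii) fails infinitely often. Set $\varsigma=-1$ in case (ii) and $\varsigma=1$ in case (iii), so that $|\rho_j-1|=\varsigma(\rho_j-1)$ at these indices. Put $h_j=d(x_{j-1})$. Along a subsequence,
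\[
\gamma_j\to\gamma,\qquad\theta_j\to\theta\ge\vartheta,\qquad (x_{j-1}-\bar x_{j-1})/h_j\to e\in\cN\setminus\{0\}.
\]
Since iteration $j-1$ is successful and $\xi_j\to0$, we also have $\gamma_{j-1}\to\gamma$ and $\theta_{j-1}\to\theta$. In case (ii) $\gamma\ge\gamma^\circ$, and in case (iii) $\gamma\le\beta\gamma^\circ$. In both cases, monotonicity of $\kappa_\pm$ gives
\begin{equation}\label{eq:side}
\varsigma E\prec\theta I .
\end{equation}
Let $\zeta=H^{1/2}e\ne0$. Apply Lemma~\ref{lem:lin} to $x_{j-1}$ and then to $x_j$, both times with base point $\bar x_{j-1}$ and scale $h_j$. In the second application $\zeta$ is replaced by $E\zeta$. We obtain
\begin{align*}
2h_j^{-2}V_{j-1}&\to v_0:=\theta\,\zeta^\top K\zeta+|\zeta^\top KE\zeta|>0,\\
2h_j^{-2}V_j&\to v_1:=\zeta^\top K(\theta I+\varsigma E)E^2\zeta .
\end{align*}
The iterations are slow, so $v_1\ge\theta^2v_0>0$. Since $v_0\ge\zeta^\top K(\theta I+\varsigma E)\zeta$,
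\[
0\le v_1-\theta^2v_0\le\zeta^\top K(\theta I+\varsigma E)^2(\varsigma E-\theta I)\zeta .
\]
All these operators commute, and $K(\varsigma E-\theta I)$ is negative definite by \eqref{eq:side}. Hence $(\theta I+\varsigma E)\zeta=0$. This gives $v_1=0$, a contradiction.
\end{proof}

We can now prove our second main result. The index $k$ counts all iterations, successful or not.

\begin{theorem}\label{th:opt}
Under Assumption~\ref{as:run}, for every admissible $\gamma^\circ$,
\[
\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le q(\gamma^\circ).
\]
If in addition Assumption~\ref{as:eb} holds, $M^2\mu_{\min}\bar f\le r/3$ and $q^*(r)<1-\eta$, then the left side is at most $q^*(r)$.
\end{theorem}

\begin{proof}
We first show that $\limsup\theta_j\le q(\gamma^\circ)$. Fix $\vartheta$ and $\beta$ as in Lemma~\ref{lem:sign}. Consider only indices so large that the lemma applies and $\lambda^{\xi_j}\le\beta$.

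Let $\mathcal I$ be an interval of indices, starting at $i$, on which $\theta_j\ge\vartheta$. On $\mathcal I$, the parameter $\mu_j$ increases only when it is below $\mu^\circ$. It decreases only when it is above $\beta\mu^\circ$, and then $\lambda^{-\xi_j}\mu_j\ge\mu^\circ\ge\mu_{\min}$. Thus no increase follows a decrease, and each slow iteration changes $\log_\lambda\mu_j$ by exactly $\xi_j$. It follows that
\begin{equation}\label{eq:var}
\sum_{j\in\mathcal I,\ j\text{ slow}}\xi_j\le B:=2\log_\lambda(\mu_{\max}/\mu_{\min}).
\end{equation}
The total increase of $\theta_j$ on $\mathcal I$ is therefore at most $B\xi_i$.

Every other index of $\mathcal I$ lowers $\theta_j$ by at least $\vartheta/(j+2)$. If $\mathcal I$ were infinite, these decrements would have an infinite sum, by \eqref{eq:var} and $1/(j+2)\le\xi_j$. That is impossible, so $\theta_j<\vartheta$ infinitely often. On any later maximal interval $\mathcal I$, we have $\theta_j\le\vartheta+\xi_{i-1}^2+B\xi_i$. Hence $\limsup\theta_j\le\vartheta$, and we let $\vartheta\downarrow q(\gamma^\circ)$.

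We next count the exceptional iterations. Since $q(\gamma^\circ)<1$, the cap in Step 4 is eventually inactive. The decrements of $\theta_j$ up to index $k$ sum to $O(\log k)$, so the increments do too. Each increment is eventually at least $\xi_k^2$. There are thus $O(k^{2/3}\log k)$ slow iterations up to index $k$. By \eqref{eq:U}, there are $O(k^{2/3})$ unsuccessful ones.

Consequently $V_j\le\theta_j^2V_{j-1}$ for all but $O(k^{2/3}\log k)$ indices $j\le k$. At the remaining large indices, \eqref{eq:V} and $\Delta_j\le\Delta_{j-1}$ give $V_j\le C^2jV_{j-1}$. Together these contribute a factor $e^{o(k)}$. Hence $\limsup V_k^{1/k}\le q(\gamma^\circ)^2$, and \eqref{eq:V} gives the first claim.

For the second claim, take $\gamma^\circ=t^*/M^2$. By Theorems~\ref{th:Q} and~\ref{th:minimax}, it is admissible and $q(\gamma^\circ)\le q^*(r)$.
\end{proof}

When $r=M^2L\bar f$, the condition on the safeguard reads $\mu_{\min}\le L/3$, which does not involve the residual.

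\section{Exact Results on a Test Problem}\label{sec:test}

We now show that the usual updates of the damping do not remove the slowdown. The algorithm of \cite{BDK} takes $\gamma_j=\mu_j\|F_j\|^2$ and accepts a step if $\rho_j\ge\eta$. After a failure, $\mu_{j+1}=\lambda\mu_j$. After a success, $\mu_{j+1}$ is chosen in $[\max\{\mu_{\min},\bar\mu/\lambda\},\bar\mu]$, and then $\bar\mu$, initially $\mu_0$, is reset to $\mu_j$. Its variants V1 and V2 choose the left and the right endpoint.

For $\sigma,\omega>0$, consider
\begin{equation}\label{eq:test}
F(y,z)=e^{i\omega z}(\sigma+iy)\in\mathbb C,\qquad f=\tfrac12(\sigma^2+y^2).
\end{equation}
The objective is a convex quadratic, $X^*=\{y=0\}$, $\bar f=\sigma$, $M=1$ and $r=O(\sigma)$. With $R^2=\sigma^2+y^2$,
\[
J^\top J=\begin{pmatrix}1&\omega\sigma\\\omega\sigma&\omega^2R^2\end{pmatrix},\qquad \nabla f=\begin{pmatrix}y\\0\end{pmatrix}.
\]
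The step with damping $\gamma=\mu R^2$ therefore replaces $y$ by $(1-\kappa)y$, where
\begin{equation}\label{eq:kappa}
\frac1\kappa=1+\mu R^2-\frac{\sigma^2}{R^2}\,\frac{\omega^2}{\omega^2+\mu},\qquad
P=\tfrac12\kappa y^2,\qquad \rho=2-\kappa .
\end{equation}
Since $R\ge\sigma$, we have $1/\kappa>\gamma/(\omega^2\sigma^2+\gamma)$, and so
\begin{equation}\label{eq:kb}
\kappa<1+\omega^2\sigma^2/\gamma\le1+\omega^2/\mu .
\end{equation}

\begin{theorem}\label{th:slow}
Apply the algorithm of \cite{BDK}, with exact steps, to \eqref{eq:test}. The constants in $O(\cdot)$ below depend only on $\omega$, $\eta$ and $\lambda$.
\begin{enumerate}
\item[(a)] Let $\omega^2\ge(1-\eta)\mu_0$. For every variant and every nonterminating run, $y_j\to0$ and
\[
\liminf_{j\in\mathcal S}|y_{j+1}/y_j|\ge(1-\eta)/\lambda-O(\sigma^2).
\]
If $\sigma$ is small and $0<|y_0|\le\sigma$, the run does not terminate.
\item[(b)] Let $\omega^2=(1-\eta)\mu_0$ and $\mu_{\min}\le\mu_0/\lambda$. Let $\sigma$ and $|y_0|/\sigma$ be positive and small enough. For both V1 and V2,
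\[
\lim_{j\in\mathcal S}|y_{j+1}/y_j|=1-\eta-O(\sigma^2).
\]
For V1, every second iteration is unsuccessful.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:kb}, a step fails only if $\mu_j<\omega^2/(1-\eta)$. After a success, $\mu_{j+1}$ is at most a value already used. So $\mu_j\le\hat\mu:=\lambda\omega^2/(1-\eta)$ for all $j$. Hence $\mathcal S$ is infinite and $\kappa_j$ is bounded away from zero. For $j\in\mathcal S$ we have $y_{j+1}^2\le(1-\eta\kappa_j)y_j^2$, so $y_j\to0$. The expression for $1/\kappa$ in \eqref{eq:kappa} increases with $\mu$. Therefore
\[
\liminf\kappa_j\ge\Big(\hat\mu\sigma^2+\frac{\hat\mu}{\omega^2+\hat\mu}\Big)^{-1}=1+\frac{\omega^2}{\hat\mu}-O(\sigma^2).
\]
If $|y_0|\le\sigma$, then $R_j^2\le2\sigma^2$ for all $j$. For small $\sigma$, \eqref{eq:kappa} then gives $\kappa_j>1$, so $y_j$ never vanishes.

(b) By \eqref{eq:kb}, the value $\mu_0$ is always accepted. For $\mu=\mu_0/\lambda$, \eqref{eq:kappa} gives $\kappa\to1+\lambda(1-\eta)>2-\eta$ as $\sigma\to0$ and $y/\sigma\to0$. Since $|y_j|\le|y_0|$, this value is always rejected. Thus $\bar\mu=\mu_0$ throughout. V2 always uses $\mu_0$, while V1 alternates between $\mu_0$ and $\mu_0/\lambda$. The limit follows from \eqref{eq:kappa}.
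\end{proof}

For the values $\eta=10^{-2}$, $\lambda=5$ and $\mu_0=1$ of \cite{BDK}, part (b) means about $229$ successful iterations per decimal digit, for arbitrarily small $\sigma$. On the same problems, Algorithm~\ref{alg} has a factor $O(\sigma)$ by Proposition~\ref{prop:unif}. This does not contradict the local theorem of \cite{BDK}. In the notation of that paper, its hypothesis requires $2M^2L_1L_3<\mu_{\min}^2\bar f^3$, which fails as $\bar f\to0$.

Rules of Marquardt's type suffer in the same way. Suppose that $\gamma_{j+1}\le\lambda\gamma_j$ always, and that $\gamma_{j+1}\le\lambda'\gamma_j$ whenever $\rho_j\ge\eta'$, with $\lambda',\eta'\in\,]0,1[$. By \eqref{eq:kb}, eventually $\gamma_j\le\lambda\omega^2\sigma^2/(1-\eta')$. The bound in (a), with $\eta'$ in place of $\eta$, then holds for every nonterminating run with $y_j\to0$.

\section{Conclusions}\label{sec:end}

When the residual rotates along the solution set, a small residual and a small damping no longer guarantee fast convergence. We found the exact worst-case factor of the LM step under the error bound of \cite{BDK}. The minimax damping is about half the norm of the neglected second-order term, and the minimax factor is about $3/2$ times the classical one. A rule based on two consecutive ratio tests attains this factor, and matches the best admissible fixed damping on each problem.

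Theorem~\ref{th:opt} is asymptotic, and the algorithm has not been tested numerically. Our minimax lower bounds concern single steps and runs with convergent damping. The best average rate achievable by an oscillating damping sequence remains open.

\end{document}
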